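# Sequential Auditing of the f-DP Tail from Checkpoints: Asymptotically Optimal Cost for Many Weak Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy claims usually involve a very small δ and therefore concern outputs that an auditor almost never sees. We study sequential audits of such claims for iterative mechanisms that can be restarted from checkpoints. The claim must cover the whole transcript, and the mechanism must keep no hidden state. We construct an auditor that holds its significance level γ for every such mechanism. For mechanisms with τ weak steps of a common, unknown shape and fixed total leakage, we prove that it needs $(8+o(1))\Delta^{-2}\log(1/\gamma)$ runs in expectation, and that no valid auditor of the same pair of databases does better. Here Δ is an explicit effect size, assumed bounded away from zero, and τ, 1/δ and 1/γ tend to infinity at arbitrary relative rates.

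When log(1/δ) = o(τ), the effect size tends to the gap between the true and the claimed Gaussian privacy parameter, so the cost does not grow as δ decreases. For Gaussian steps, an auditor who may assume Gaussianity is then no faster to first order, while an auditor restricted to complete runs needs a power of 1/δ. For moderate violations by the Gaussian mechanism, we also prove that $\delta^{-o(1)}$ canaries do not lower the first-order cost.

## 1 Introduction

A privacy audit tries to refute a differential privacy (DP) claim by experimenting with an implementation. For training algorithms such as DP-SGD [3], each run is expensive, and the claim is typically stated at δ = 10⁻⁵ or below. How many runs does it take to refute such a claim, if a correct implementation must be protected against false accusation?

**Auditing from complete runs.** Kutta, Dunsche, Wei and Zikas [1] give a sequential auditor for f-DP [2], called APT. For a fixed classifier, its sample size is roughly the inverse square of the distance between the classifier's error pair and the claimed tradeoff curve. Other auditors based on independent outputs appear in [4, 5, 6, 7]. In the tail of the curve this distance is tiny, even when ε is badly misreported. The resulting cost is inherent in sampling outputs; see [8] and Corollary 4.1.

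**Auditing under a Gaussian model.** A common remedy is to estimate a Gaussian parameter μ from typical outputs and extrapolate to the tail [9, 10]. The DP-SGD experiment in [1] likewise translates between μ and (ε, δ). However, rejecting μ-Gaussian DP does not refute the weaker (ε, δ) claim. Koskela [6] gives examples where the extrapolation would flag a correct mechanism.

**Sequential auditing from checkpoints.** In a whitebox audit, one can often save a checkpoint and repeat the next step. This allows the auditor to steer a run into the tail and take measurements there. We determine the first-order cost of such audits. Our contributions are as follows.

1. We give a sequential checkpoint auditor with a finite-sample significance guarantee. The guarantee allows each step to depend arbitrarily on earlier outputs (Theorem 3.1a).
2. For many weak steps of a common shape, and for f-DP claims that constrain only the tail, we show that
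   - a) the auditor attains the cost $(8+o(1))\Delta^{-2}\log(1/\gamma)$ without knowing the shape or the effect size (Theorem 3.1b),
   - b) and this is optimal, including the constant (Theorem 3.1c).
3. For Gaussian steps with log(1/δ) = o(τ), we show that assuming Gaussianity saves nothing to first order (Corollary 4.1).
4. If the Gaussian parameter exceeds the claimed one by a factor below $\sqrt{3/2}$, the same lower bound holds with $\delta^{-o(1)}$ canaries (Theorem 4.2).

Several ingredients are classical. Growing a biased path and correcting by a product of weights goes back to [14], and tilting sequential tests to [15]. Importance sampling is used for privacy accounting with known densities in [16]. Our rank martingale follows [17], and the rank scores are those of [18]. Testing by betting is applied to DP in [5]. The lower bounds use the change-of-measure argument of sequential design [19]. The private mechanism that they need is the main new construction. It tracks its own privacy loss, in the spirit of privacy filters [20], and counters steering with a potential-based online learning rule [21].

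The efficiency results are asymptotic. Their thresholds are far from practical values, and we report no experiments. Claims about the final model alone and mechanisms with hidden state are not covered.

**Paper structure.** Section 2 defines the model and the effect size. Section 3 contains the auditor and the main theorem. Section 4 treats standard mechanisms and compares auditing models. All proofs are in the Appendix.

## 2 Background

### 2.1 f-Differential Privacy

Fix neighboring databases $D,D'$. A mechanism releases a transcript $(X_1,\dots,X_\tau)$ with entries in a standard Borel space. Given the history $h=(X_1,\dots,X_{t-1})$, the next output has law $P_h$ on $D$ and $Q_h$ on $D'$. These kernels are arbitrary and are defined for every $h$. We write $P,Q$ for the laws of the transcript.

A symmetric f-DP claim is equivalent to a family of (ε, δ) claims [2]. We therefore describe a claim by a nonempty set $\mathcal C\subset[0,\infty)\times[0,1)$. The null hypothesis states that

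$$
\mathbb E_Q\phi\le e^{\varepsilon}\mathbb E_P\phi+\delta
\quad\text{and}\quad
\mathbb E_P\phi\le e^{\varepsilon}\mathbb E_Q\phi+\delta
\tag{1}
$$

for all $(\varepsilon,\delta)\in\mathcal C$ and all randomized classifiers $\phi$ with values in $[0,1]$. Put

$$
\omega:=\min\Big\{\tau,\ \inf_{(\varepsilon,\delta)\in\mathcal C}\log(1/\delta)\Big\}.
$$

Large ω means that there are many steps and that the claim concerns only the tail. Examples are one pair with small δ, a pure DP claim, and the tail portion of any privacy profile.

### 2.2 Sequential testing with checkpoints

A *query* names a history $h$ and one of the two databases. It returns a fresh draw from $P_h$ or $Q_h$. Thus the released history is a complete checkpoint, as it is for DP-SGD with Poisson sampling and fresh noise.

An auditor queries adaptively and may reject at any time. We count τ queries as one *run*. Let $N$ be the number of runs spent until rejection, with $N=\infty$ if the auditor never rejects. An auditor is *valid* at level $\gamma\in(0,1)$ if $\mathbb P(N<\infty)\le\gamma$ for every mechanism satisfying (1).

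Our auditor only queries histories that it has produced itself. The lower bounds allow arbitrary histories.

### 2.3 Weak steps and effect size

The auditor is given a real score $s_h(x)$ for each step, such as the projection of the noisy gradient onto a canary. Validity needs no condition on the score. For efficiency we consider one mechanism for each τ, in the scaling of the central limit theorem for DP-SGD [2, 22]. Norms and inner products are those of $L^2[0,1]$.

**Assumption 2.1 (weak steps of a common shape).** Under $P_h$ the score has a continuous distribution function $F_h$. With $U=F_h(s_h(x))$,

$$
\frac{dQ_h}{dP_h}(x)=1+\frac{\psi_h(U)}{\sqrt\tau},
\qquad\text{and}\qquad
\sup_h\|\psi_h-\psi\|\to0\quad(\tau\to\infty)
$$

for a fixed nonzero $\psi\in L^2[0,1]$. We write $\mu:=\|\psi\|$.

The location and scale of the score may depend on the history in an unknown way. Section 4 gives examples.

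For $v\in L^2[0,1]$ with $\int v=0$ and $v\ge-\sqrt\tau$, the function $\xi=1+v/\sqrt\tau$ is a probability density. Set $H(v):=\tau\int\xi\log\xi$. Let $\mathcal V(L)$ be the set of all such $v$ with $H(v)\le L$, where $L=\infty$ is allowed.

**Definition 2.2 (effect size).**

$$
\Delta(\psi):=\sup_{(\varepsilon,\delta)\in\mathcal C}\ \sup_{0\ne v\in\mathcal V(\log(1/\delta))}
\frac{\big(|\langle\psi,v\rangle|-\varepsilon\big)_+}{\|v\|}.
\tag{2}
$$

We abbreviate $\Delta=\Delta(\psi)$. It depends on τ and on the claim.

Informally, $v$ describes atypical runs whose quantiles $U_1,\dots,U_\tau$ have density ξ. These runs have probability about $e^{-H(v)}$ and privacy loss about $\langle\psi,v\rangle$. A budget of $N$ runs measures this loss with standard error about $2\|v\|/\sqrt N$. So Δ is the best signal-to-noise ratio among the runs that are too likely to be excused by δ.

## 3 Methodology

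### 3.1 Ranks and probes

Fix an integer resolution $d\ge2$ and put $n=d^4$. Let $\mathcal S_d$ be the space of mean-zero functions that are constant on each of $d$ equal cells of $[0,1]$. We also regard them as functions of $r\in\{1,\dots,d\}$.

One database serves as the *candidate* and the other as the *reference*.

- A *ranked draw* at $h$ consists of one candidate output $X$ and $d-1$ reference outputs. It returns $X$ and the rank $R$ of its score among the $d$ scores. Ties are broken by independent uniform labels.
- A *batch* at $h$ consists of $d-1$ reference outputs and $d$ candidate outputs. Each candidate is ranked separately against the same references. Given a weight function ξ, the value of the batch is the average of the $d$ numbers $\xi(R)-1$.
- A *probe* is the average value of $d^3$ independent batches. It uses at most $2n$ queries.

A triple $(\varepsilon,\delta,v)$ is *admissible* if

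$$
(\varepsilon,\delta)\in\mathcal C,\qquad v\in\mathcal S_d,\qquad \tfrac{d}{d-1}\,v\in\mathcal V(\log(1/\delta)),\qquad \|v\|\ge d^9 .
$$

Its *margin* for an estimate $\hat\psi$ is $(|\langle\hat\psi,v\rangle|-\varepsilon)/\|v\|$.

### 3.2 Sequential auditing scheme

Each round of the auditor estimates the shape, steers one run into the tail, and bets that the privacy loss measured along this run exceeds ε.

**Algorithm 1: Steered Privacy Testing (SPT).** The input is $\mathcal C$, γ, $d$ and the score. Set $W=1$ and repeat the following round.

1. *Burn-in.* Make $d^2\tau$ ranked draws at the empty history, with candidate $D'$. Let $\hat p_r$ be the frequency of rank $r$, and put $\hat\psi(r)=\sqrt\tau\,(d\hat p_r-1)$.
2. *Tuning.* By a fixed rule, choose an admissible triple whose margin $\hat\Delta$ is within $1/d$ of the supremum. If there is no admissible triple, or if $\hat\Delta\le0$, set $b=0$ and $E=1$ and go to line 5. Otherwise put
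$$b=\min\{\hat\Delta,d\},\qquad \rho=nb/\|v\|,\qquad \xi=1+v/\sqrt\tau .$$
The candidate is now $D'$ if $\langle\hat\psi,v\rangle>0$, and $D$ otherwise.
3. Start at the empty history $h$ with $V=1$ and $E=(e^\varepsilon+d)^{-\rho}$.
4. While $h$ has fewer than τ entries and $V\le1/\delta$:
   - *Measure.* Take two independent probes $A,A'$ at $h$. Put $Y=\frac12(A+A')-dAA'$ and multiply $E$ by $1+\rho Y$.
   - *Steer.* Make fresh ranked draws $(X,R)$ at $h$, accepting each with probability $\xi(R)/d$. Append the first accepted $X$ to $h$ and multiply $V$ by its weight $\xi(R)$.
5. Multiply $W$ by $E$. If $W\ge1/\gamma$, reject.

Two features make the auditor valid. On the reference database, ranks are exactly uniform whatever the mechanism does, so no small probability has to be bounded from above by sampling. In addition, the condition $V\le1/\delta$ ends the steering before the run becomes so rare that δ would excuse it.

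**Theorem 3.1.**

a) For every $d\ge2$, every claim, every score and every $\gamma\in(0,1)$, SPT is valid.

Now let Assumption 2.1 hold and fix $\eta>0$. There are constants $d_0,C,\omega_0$, depending only on η and on the family of mechanisms, such that the following holds for all τ, all claims and all γ.

b) If $d_0\le d\le\omega^{1/20}$ and $\Delta\ge2\eta$, then SPT satisfies
$$
\mathbb EN\le\frac{8\log(1/\gamma)}{(\Delta-\eta)^2}+Cd^4 .
$$

c) If $\omega\ge\omega_0$, then every valid auditor satisfies
$$
\mathbb EN\ge\frac{8\log(1/\gamma)}{(\Delta+\eta)^2}.
$$

**Remark 3.2.** Let $\omega\to\infty$ and $\gamma\to0$ at any relative rate, with Δ bounded away from zero. Take $d=\lfloor\min\{\omega,\log(1/\gamma)\}^{1/20}\rfloor$, which does not depend on ψ. Parts b) and c) show that SPT attains

$$
\inf_{\text{valid auditors}}\mathbb EN=(8+o(1))\,\frac{\log(1/\gamma)}{\Delta^2}.
$$

The infimum includes auditors designed with full knowledge of the audited mechanism. For fixed γ and $d=d_0$, the bound in b) depends on neither δ nor τ, except through Δ.

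Since (2) is a supremum over $\mathcal C$, refuting an entire tail curve costs the same, to first order, as refuting its most violated single pair (ε, δ).

## 4 Benchmarks

**Mechanisms.** Let Φ be the standard normal distribution function. The likelihood ratios show that the following mechanisms satisfy Assumption 2.1.

- *Gaussian.* Each step releases a unit-variance normal variable whose mean depends arbitrarily on $h$ and is larger by $\mu/\sqrt\tau$ on $D'$. Then $\psi=\mu\Phi^{-1}$.
- *Laplace.* With unit-scale Laplace noise instead, $\psi(u)=\mu\operatorname{sign}(u-\frac12)$. For a pure ε-DP claim, Lemma A.1(iii) with two cells gives $\Delta=(\mu-\varepsilon/\sqrt\tau)_+$.
- *DP-SGD.* Take Poisson rate $c/\sqrt\tau$ and noise multiplier σ. Let $D'$ add a canary of maximal gradient norm on a coordinate that the other gradients do not use, and score this coordinate. Then $\psi(u)=c\,(e^{\Phi^{-1}(u)/\sigma-1/(2\sigma^2)}-1)$ and $\mu=c\,(e^{1/\sigma^2}-1)^{1/2}$.

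### 4.1 Comparison to prior work

Consider one pair (ε, δ), and write $L=\log(1/\delta)$. Suppose that

$$
\tau\to\infty,\qquad 0<\delta\to0,\qquad \varepsilon/\sqrt{2L}\to\mu_0\in(0,\mu).
\tag{3}
$$

This describes a claim calibrated to the Gaussian parameter $\mu_0$ when the true parameter is μ, for instance because iterations were miscounted. Note that ε grows as δ decreases.

**Corollary 4.1.** Suppose that Assumption 2.1 and (3) hold, and that $L=o(\tau)$.

a) We have $\Delta\to\mu-\mu_0$. As $\gamma\to0$, the optimal expected cost is therefore
$$
(8+o(1))\,\frac{\log(1/\gamma)}{(\mu-\mu_0)^2}.
\tag{4}
$$

b) For the Gaussian mechanism, (4) remains a lower bound for auditors that need to be valid only for unit-variance Gaussian steps with unknown means and a constant gap between them.

c) For the Gaussian mechanism and $\gamma\le1/2$, every valid auditor that sees only independent complete runs on $D$ and $D'$ has $\mathbb EN\ge\delta^{-(\mu_0/\mu)^2+o(1)}$.

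Part c) concerns the access model of [1, 4, 5, 6, 7]. Part b) shows that, with checkpoints and a single canary, Gaussian extrapolation brings no first-order saving.

Some condition on the number of steps is necessary. If (3) holds and $L/\tau\to\infty$, then $\Delta\to0$ (Appendix A.4). By Theorem 3.1c), the ratio $\mathbb EN/\log(1/\gamma)$ then diverges.

### 4.2 Auditing with many canaries

One-run audits insert many canaries at once [11, 12], and limits of guessing-based versions are studied in [13]. If canaries are modeled as independent and identically distributed, each run supplies many samples. We ask whether this saving survives when the auditor must be valid in the tail.

Let the database be $y\in\{0,1\}^m$, with neighbors differing in one bit. Let each step release $X_t\sim\mathcal N(\mu y/\sqrt\tau,I_m)$. A query may name any history and any $y$, and it returns all $m$ coordinates. Validity refers to all (ε, δ)-DP mechanisms on $\{0,1\}^m$.

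**Theorem 4.2.** Suppose that (3) holds, that $\mu^2<\frac32\mu_0^2$, and that $\log m=o(L)$. Then, uniformly in γ, every valid auditor has

$$
\mathbb EN\ge(8-o(1))\,\frac{\log(1/\gamma)}{(\mu-\mu_0)^2}.
$$

If also $L=o(\tau)$ and $\gamma\to0$, a single canary is therefore first-order optimal, even though these canaries do not interfere with one another. The theorem does not cover the case where $m$ is a fixed power of 1/δ.

## Ethical Considerations

This work is theoretical and uses no personal data. Repeating steps on a real database reveals more than a single run does. Audits of this kind should use public or synthetic data, or keep their intermediate outputs confidential.

## References

[1] T. Kutta, M. Dunsche, Y. Wei, V. Zikas. Sequential auditing for f-differential privacy. arXiv:2602.06518, 2026.

[2] J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.

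[3] M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

[4] Ö. Askin et al. General-purpose f-DP estimation and auditing in a black-box setting. *USENIX Security*, 2025.

[5] T. González, M. Dulce Rubio, A. Ramdas, M. Ribero. Sequentially auditing differential privacy. *NeurIPS*, 2025.

[6] A. Koskela. f-Differential privacy auditing without distributional assumptions. arXiv:2612.15603, 2026.

[7] K. Shi, Q. Wang, C. Ma. When are trade-off functions testable from finite samples? arXiv:2605.10774, 2026.

[8] A. Gilbert, A. McMillan. Property testing for differential privacy. *Allerton*, 2018.

[9] M. Nasr et al. Tight auditing of differentially private machine learning. *USENIX Security*, 2023.

[10] A. Agrawal, Y. Wei, J. Singh, M. Magdon-Ismail, V. Zikas. Let's ask Gauss: Improved one-run privacy auditing. arXiv:2606.12733, 2026.

[11] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023.

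[12] S. Mahloujifar, L. Melis, K. Chaudhuri. Auditing f-differential privacy in one run. *ICML*, 2025.

[13] A. Keinan, M. Shenfeld, K. Ligett. How well can differential privacy be audited in one run? *NeurIPS*, 2025.

[14] M. Rosenbluth, A. Rosenbluth. Monte Carlo calculation of the average extension of molecular chains. *J. Chem. Phys.*, 1955.

[15] D. Siegmund. Importance sampling in the Monte Carlo study of sequential tests. *Ann. Statist.*, 1976.

[16] J. T. Wang, S. Mahloujifar, T. Wu, R. Jia, P. Mittal. A randomized approach to tight privacy accounting. *NeurIPS*, 2023.

[17] V. Vovk, I. Nouretdinov, A. Gammerman. Testing exchangeability on-line. *ICML*, 2003.

[18] J. Hájek, Z. Šidák. *Theory of Rank Tests*. Academic Press, 1967.

[19] H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.

[20] R. Rogers, A. Roth, J. Ullman, S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. *NeurIPS*, 2016.

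[21] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[22] Z. Bu, J. Dong, Q. Long, W. Su. Deep learning with Gaussian differential privacy. *Harvard Data Science Review*, 2020.

[23] G. Lorden. On excess over the boundary. *Ann. Math. Statist.*, 1970.

[24] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory*, 2020.

## A Proofs and Technical Details

Besides standard martingale inequalities and Wald's identity, we use two published results.

**(R1)** [23] Let $Z_1,Z_2,\dots$ be i.i.d. with mean $\bar z>0$. The first time their partial sum exceeds $x\ge0$ has expectation at most $x/\bar z+\mathbb EZ_1^2/\bar z^2$.

**(R2)** [24] Let $\hat p$ be the empirical distribution of τ independent draws from a distribution $p$ on $k$ points. For $0\le\theta<1$, we have $\mathbb E\exp\{\theta\tau\,\mathrm{KL}(\hat p\|p)\}\le(1-\theta)^{-(k-1)}$.

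Note that $\|g\|_\infty\le\sqrt d\,\|g\|$ for $g\in\mathcal S_d$. Also, $H$ is convex and $H(0)=0$, so $H(av)\le aH(v)$ for $a\in[0,1]$. Every admissible triple therefore satisfies

$$
1/d\le\xi\le d,\qquad H(v)\le(1-1/d)\log(1/\delta).
\tag{5}
$$

**Lemma A.1.**

(i) $\Delta(\chi)\le\|\chi\|$ and $|\Delta(\chi)-\Delta(\psi)|\le\|\chi-\psi\|$.

(ii) If $v\in\mathcal S_d$ and $v\ge-\sqrt\tau$, then $\|v\|^2/(2d)\le H(v)\le\|v\|^2$.

(iii) If $\chi\in\mathcal S_d$, the supremum defining $\Delta(\chi)$ may be restricted to $v\in\mathcal S_d$.

(iv) If $L\ge\omega$ and $0\neq v\in\mathcal S_d$, the largest multiple of $v$ in $\mathcal V(L)$ has squared norm at least $\omega/d$.

*Proof.* Part (i) follows from the Cauchy–Schwarz inequality. For (ii), note that $0\le\xi\le d$ and that $(x-1)^2/(2d)\le x\log x-x+1\le(x-1)^2$ on $[0,d]$. For (iii), replace $v$ by its cell averages. This preserves $\langle\chi,v\rangle$ and increases neither $\|v\|$ nor $H(v)$. For (iv), the largest multiple either equals $-\sqrt\tau$ on some cell or satisfies $H=L$. Its squared norm is at least $\tau/d$ in the first case, and at least $L$ in the second by (ii). ∎

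**Lemma A.2.** Suppose that a second mechanism satisfies the claim. Suppose also that, for every query, the Kullback–Leibler divergence of the audited mechanism's answer from the second mechanism's answer is at most $K/\tau$. Then every valid auditor has $\mathbb EN\ge\log(1/\gamma)/K$.

*Proof.* We may assume $\mathbb EN<\infty$. Stop the audit at rejection or after $j$ queries. By the chain rule, the divergence between the two laws of the auditor's view is at most $K\,\mathbb EN$. Rejection by this time has probability $p_j\to1$ under the audited mechanism, and probability at most γ under the second. Data processing gives

$$K\,\mathbb EN\ge p_j\log(1/\gamma)+p_j\log p_j+(1-p_j)\log(1-p_j).$$

Let $j\to\infty$. ∎

### A.1 Proof of Theorem 3.1a)

Condition on the burn-in of a round with $b>0$. Since (1) is symmetric, we may assume that the candidate is $D'$. Let $c_h=\mathbb E\,\xi(R)\in[1/d,d]$ for a ranked draw at $h$.

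**A classifier built from ranks.** Take any transcript and rank each output against $d-1$ fresh draws from $P_h$ at its own history. Put $V_t=\prod_{i\le t}\xi(R_i)$. Let $t^*$ be the first $t$ with $V_t>1/\delta$, or τ if there is none. Then $V_{t^*}$ is a randomized function of the transcript.

Under $P$, each rank is uniform given the past, by exchangeability. Hence $V_t$ is a martingale and $\mathbb E_PV_{t^*}=1$. If $\delta>0$, then $V_{t^*}\le d/\delta$, and we apply (1) to $\phi=\delta V_{t^*}/d$. If $\delta=0$, we apply it to $\phi=d^{-\tau}V_\tau$. In both cases,

$$\mathbb E_QV_{t^*}\le e^\varepsilon+d .$$

**Change of measure.** Let $h_t$ be the history before step $t$. An accepted draw has density $\xi(R)/c_h$ with respect to an ordinary ranked draw. The steered path thus has density $V_{t^*}/\prod_{t\le t^*}c_{h_t}$ with respect to the ranked path under $Q$, stopped at $t^*$. Consequently,

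$$
\mathbb E_{\rm steered}\prod_{t\le t^*}c_{h_t}=\mathbb E_QV_{t^*}\le e^\varepsilon+d .
\tag{6}
$$

**The bet.** We have $|A|,|A'|\le d-1$, so $|Y|\le d^3$. Also $\rho\le d^5/d^9=d^{-4}$. Hence $|\rho Y|\le1/d$, and all factors of $E$ are positive. The two probes are independent with mean $c_h-1$. Since $c_h\ge1/d$,

$$
\mathbb E[Y\mid h]=(c_h-1)-d(c_h-1)^2\le(c_h-1)-\frac{(c_h-1)^2}{c_h}=1-\frac1{c_h}\le\log c_h .
$$

Therefore $\mathbb E[1+\rho Y\mid h]\le c_h^\rho$. The probes do not affect the path and are independent given it. As $\rho\le1$, Jensen's inequality and (6) give

$$
\mathbb EE\le\mathbb E_{\rm steered}\Big(\frac{\prod_{t\le t^*}c_{h_t}}{e^\varepsilon+d}\Big)^{\rho}\le1 .
$$

Rounds with $b=0$ have $E=1$. So $W$ is a nonnegative supermartingale starting at 1, and by Ville's inequality it reaches $1/\gamma$ with probability at most γ. ∎

### A.2 Proof of Theorem 3.1b)

In this proof, $o(1)$ and $O(\cdot)$ refer to $d\to\infty$. They are deterministic and uniform over all τ and claims with $\omega\ge d^{20}$, all histories and all admissible triples. In particular $\tau\ge d^{20}$, so $\sup_h\|\psi_h-\psi\|=o(1)$.

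**Step 1: the law of a rank.** Put $\varsigma=1$ if the candidate is $D'$, and $\varsigma=-1$ otherwise. We claim that

$$
\mathbb P(R=r\mid h)=\frac1d\Big(1+\frac{\chi_h(r)}{\sqrt\tau}\Big),\qquad \chi_h\in\mathcal S_d,\qquad\|\chi_h-\varsigma\psi\|=o(1).
\tag{7}
$$

Scores and their quantiles have the same ranks almost surely. Let $U_1,\dots,U_d$ be independent uniform variables and let $R$ be the rank of $U_1$. Define the step function $\Pi g(r)=\mathbb E[g(U_1)\mid R=r]$. The map Π is a contraction on $L^2[0,1]$. The $r$-th order statistic has mean $r/(d+1)$ and variance at most $1/d$, so $\Pi g\to g$ uniformly for continuous $g$. By density, $\|\Pi\psi-\psi\|\to0$.

If $\varsigma=1$, then $\chi_h=\Pi\psi_h$, which proves (7). If $\varsigma=-1$, the quantiles have joint density

$$
\prod_{j\ge2}\Big(1+\frac{\psi_h(U_j)}{\sqrt\tau}\Big)=1+\frac1{\sqrt\tau}\sum_{j\ge2}\psi_h(U_j)+\mathrm{rem}.
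$$

By orthogonality, $\mathbb E\,\mathrm{rem}^2=\sum_{i\ge2}\binom{d-1}{i}(\|\psi_h\|^2/\tau)^i=O(d^2/\tau^2)$. The full sum $\sum_{j\ge1}\psi_h(U_j)$ has mean zero. It is a function of the order statistics and hence independent of $R$. It follows that $\|\chi_h+\Pi\psi_h\|=O(d/\sqrt\tau)$, which again proves (7).

**Step 2: tuning.** The estimate $\hat\psi\in\mathcal S_d$ is an average of $J=d^2\tau$ independent vectors of norm at most $\sqrt{d\tau}$ and mean $\chi_\emptyset$. Expand the fourth moment of the centered sum. At most $3J^2$ terms are nonzero, and each is at most $16d^2\tau^2$. Thus $\mathbb E\|\hat\psi-\chi_\emptyset\|^4\le48/d^2$, and (7) yields

$$
\mathbb E\|\hat\psi-\psi\|^4=o(1).
\tag{8}
$$

Let $(\varepsilon,\delta)\in\mathcal C$, and let $w\in\mathcal S_d\cap\mathcal V(\log(1/\delta))$ have positive margin. Replacing $w$ by its largest multiple in this set does not decrease the margin. Then $v=(1-1/d)w$ is admissible, because Lemma A.1(iv) gives $\|v\|^2\ge\omega/(4d)\ge d^{18}$ for $d\ge4$. The same construction, applied to any nonzero direction, shows that admissible triples exist.

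Since $\varepsilon/\|w\|\le\|\hat\psi\|$, passing from $w$ to $v$ lowers the margin by at most $\|\hat\psi\|/(d-1)$. By Lemma A.1(iii),

$$
\Delta(\hat\psi)-\frac{\|\hat\psi\|}{d-1}-\frac1d\le\hat\Delta_+\le\Delta(\hat\psi).
$$

Together with Lemma A.1(i), (8) and $\Delta\le\mu\le d$, this gives

$$
\mathbb E(b-\Delta)^2=o(1).
\tag{9}
$$

We now condition on a burn-in with $b>0$. On this event, $b\le\|\hat\psi\|$ and $\varepsilon/\|v\|\le\|\hat\psi\|$.

**Step 3: moments of the probes.** Put $g=\xi-1$, so that $\|g\|^2=\|v\|^2/\tau\le d$.

First suppose that all outputs of a batch come from $P_h$. The spacings between the reference quantiles have the Dirichlet$(1,\dots,1)$ law. Two candidate ranks therefore satisfy

$$\mathbb P(R_1=r,R_2=r')=\frac{1+\mathbf 1\{r=r'\}}{d(d+1)}.$$

Hence $\mathbb Eg(R_1)^2=\|g\|^2$ and $\mathbb Eg(R_1)g(R_2)=\|g\|^2/(d+1)$. The batch value thus has second moment at most $2\|g\|^2/d$.

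The actual law of a batch is within total variation distance $d\|\psi_h\|/\sqrt\tau$ of this one, and the squared batch value is at most $d\|g\|^2$. Since $d^3/\sqrt\tau=o(1)$, averaging $d^3$ batches gives

$$\operatorname{Var}A\le(2+o(1))\|g\|^2/n .$$

By (7), the mean of a probe is $a_h:=c_h-1=\langle\chi_h,v\rangle/\tau$. Therefore $a_h^2=O(\|g\|^2/\tau)=o(1)\|g\|^2/n$ and $d|a_h|=o(1)$. It follows that $\frac12(A+A')$ has second moment at most $(1+o(1))\|g\|^2/n$. Moreover, $\mathbb E(dAA')^2=d^2(\mathbb EA^2)^2=O(1/d)\|g\|^2/n$. Minkowski's inequality now yields

$$
\tau\,\mathbb E[Y\mid h]=\varsigma\langle\psi,v\rangle+o(1)\|v\|,
\qquad
\tau\,\mathbb E[Y^2\mid h]\le(1+o(1))\frac{\|v\|^2}{n}.
\tag{10}
$$

**Step 4: steering rarely ends early.** If $\delta=0$, then $t^*=\tau$. Otherwise let $L=\log(1/\delta)\ge d^{20}$. Lemma A.1(ii) gives $\|v\|^2\le2dL$. Under steering, an increment of $\log V$ has conditional mean

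$$
\frac1{c_h}\Big[\int(\xi\log\xi-\xi+1)\Big(1+\frac{\chi_h}{\sqrt\tau}\Big)+a_h\Big]
\le\Big(1+O\big(\sqrt{d/\tau}\big)\Big)\frac{H(v)+O(\|v\|)}{\tau}.
$$

By (5), this is at most $(1-\frac1{2d})L/\tau$ for large $d$. Also $|\log\xi|\le d|g|\le d^{3/2}\|v\|/\sqrt\tau$, so the conditional variances sum to at most $2d^4L$. To end early, the martingale part of $\log V$ must exceed $L/(2d)$. By Kolmogorov's maximal inequality this has probability at most $8d^6/L$. Thus

$$
\mathbb Et^*=(1-o(1))\tau .
\tag{11}
$$

**Step 5: growth per round.** For $|x|\le1/d$ we have $\log(1+x)\ge x-(1+o(1))x^2/2$. Put $\theta=\varsigma\langle\psi,v\rangle/\|v\|\in[-\mu,\mu]$. Using $\rho\|v\|=nb$ and (10), we obtain

$$
\tau\,\mathbb E[\log(1+\rho Y)\mid h]\ge n\big[b\theta-\tfrac12b^2-o(1)(b+b^2)\big].
$$

Since $\|v\|\ge d^9$, the initial factor of $E$ satisfies $\rho\log(e^\varepsilon+d)\le nb\,(\varepsilon/\|v\|+o(1))$. By the choice of the candidate,

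$$\theta-\varepsilon/\|v\|\ge\hat\Delta-\|\hat\psi-\psi\|\ge b-\|\hat\psi-\psi\| .$$

Summing over the steps and using (11) gives

$$
\mathbb E[\log E\mid\text{burn-in}]\ge n\big[\tfrac12b^2-b\|\hat\psi-\psi\|-o(1)(b+b^2)\big].
$$

This also holds when $b=0$. By (8) and (9),

$$
\mathbb E\log E\ge n\big(\tfrac12\Delta^2-o(1)\big).
\tag{12}
$$

We also need a second moment. Given the burn-in and the path, the terms $\log(1+\rho Y)$ are independent. By (10), their means are $O(n(b+b^2)/\tau)$ and their second moments are $O(nb^2/\tau)$. The logarithm of the initial factor is $O(nb(1+\|\hat\psi\|))$. Hence

$$
\mathbb E(\log E)^2=O(n^2)\,\mathbb E(1+\|\hat\psi\|^4)=O(n^2).
\tag{13}
$$

**Step 6: cost.** In one round, the burn-in costs $d^3$ runs and the probes cost at most $4n$ runs. A ranked draw is accepted with probability at least $d^{-2}$, so steering costs at most $d^3$ runs in expectation. The expected cost of a round is thus at most $(4+o(1))n$.

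The rounds are i.i.d. By Wald's identity, (R1), (12) and (13),

$$
\mathbb EN\le(4+o(1))\,n\left[\frac{\log(1/\gamma)}{n(\frac12\Delta^2-o(1))}+O(\eta^{-4})\right].
$$

Since $2\eta\le\Delta\le\mu$, part b) follows for all sufficiently large $d$. ∎

### A.3 Proof of Theorem 3.1c)

We construct a mechanism that satisfies the whole claim and is close to the audited mechanism at every history.

Fix $\zeta\in(0,\frac12)$. Choose $k$ so that the function $\chi\in\mathcal S_k$ of cell averages of ψ satisfies $\|\chi-\psi\|\le\zeta$. Note that $\|\chi\|\le\mu$. Put

$$
\Gamma:=\Delta(\chi)+2\zeta\mu\le\min\{\Delta+\zeta+2\zeta\mu,\ 2\mu\}.
$$

Here $C$ denotes constants depending only on ζ, $k$ and μ, and $o(1)$ refers to $\omega\to\infty$.

For functions $u_h\in\mathcal S_k$ with $\|u_h\|\le\Gamma$, to be chosen below, define

$$
\frac{dP'_h}{dP_h}=1+\frac{u_h(U)}{2\sqrt\tau},
\qquad
\frac{dQ'_h}{dP_h}=1+\frac{\chi(U)-u_h(U)/2}{\sqrt\tau}.
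\tag{14}
$$

Both expressions integrate to one and are within $C/\sqrt\tau$ of one. They are therefore densities for large τ. The new mechanism uses $Q'_h$ on $D'$ and $P'_h$ on every other database.

**Step 1: closeness.** For $x\ge-1$,

$$(1+x)\log(1+x)-x\le\tfrac12x^2\big(1+\min\{1,|x|\}\big).$$

Apply this with $x=dQ_h/dQ'_h-1$ and integrate against $Q'_h$. We have $\sqrt\tau|x|\le2(|\psi_h-\psi|+|\psi|+C)$. Assumption 2.1 and dominated convergence therefore give $\tau\int x^2\min\{1,|x|\}=o(1)$, uniformly in $h$. Hence

$$
\tau\,\mathrm{KL}(Q_h\|Q'_h)\le\tfrac12\|\psi_h-\chi+u_h/2\|^2+o(1)\le\tfrac18(\Gamma+2\zeta)^2+o(1).
\tag{15}
$$

In the same way, $\tau\,\mathrm{KL}(P_h\|P'_h)\le\Gamma^2/8+o(1)$.

**Step 2: a trivial case.** If $\Gamma\ge\|\chi\|$, take $u_h=\chi$. Then $P'=Q'$, and the claim holds.

From now on assume $\Gamma<\|\chi\|$. For $(\varepsilon,\delta)\in\mathcal C$, let $v$ be the largest multiple of χ in $\mathcal V(\log(1/\delta))$. By (2), $\|\chi\|-\varepsilon/\|v\|\le\Delta(\chi)$. Lemma A.1(iv) then gives

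$$
\varepsilon\ge2\zeta\mu\sqrt{\omega/k}\qquad\text{for every }(\varepsilon,\delta)\in\mathcal C .
\tag{16}
$$

**Step 3: the online rule.** Let $U_t$ be the quantile of the $t$-th output and let $I_t$ be its cell. Put $Z_t=(k\mathbf 1_{I_t}-1)/\sqrt\tau\in\mathcal S_k$. Then $\|Z_t\|^2\le k/\tau$, and $\langle g,Z_t\rangle=g(U_t)/\sqrt\tau$ for $g\in\mathcal S_k$. Write $u_t$ for the function used in step $t$, and set

$$
\Lambda_t=\sum_{i\le t}\langle\chi-u_i,Z_i\rangle,\qquad S_{a,t}=\sum_{i=a}^tZ_i,\qquad G(S)=\sqrt{1+\|S\|^2}.
$$

Expanding the logarithms of (14) shows that the privacy loss $\ell=\log(dQ'/dP')$ satisfies $|\ell-\Lambda_\tau|\le C$ on every path.

Divide the steps into maximal intervals on which the sign of $\Lambda_{t-1}$ is constant, counting zero as positive. If step $t$ lies in an interval that starts at step $a$ and has sign ς, choose

$$
u_t=\varsigma\,\Gamma\,\frac{S_{a,t-1}}{G(S_{a,t-1})}.
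$$

This recursive rule uses only the history, and $\|u_t\|\le\Gamma$.

Concavity of the square root gives $G(S+Z)\le G(S)+\langle S,Z\rangle/G(S)+\|Z\|^2/2$. Sum this over the last interval $\{a,\dots,\tau\}$, whose sign we call ς. We obtain

$$
\varsigma\sum_{t=a}^\tau\langle u_t,Z_t\rangle\ge\Gamma\big(\|S_{a,\tau}\|-1-k/2\big).
$$

The increments of Λ are at most $C/\sqrt\tau$ in absolute value. Either $a=1$, or Λ changed sign in step $a-1$, so $|\Lambda_{a-1}|\le C$. Also $\varsigma\Lambda_{\tau-1}\ge0$, so $\varsigma\Lambda_\tau\ge-C$. Together these facts give, on every path,

$$
|\ell|\le C+\max_{1\le a\le\tau}\big(|\langle\chi,S_{a,\tau}\rangle|-\Gamma\|S_{a,\tau}\|\big)_+ .
\tag{17}
$$

**Step 4: paths of large entropy are rare.** Fix $(\varepsilon,\delta)\in\mathcal C$ and let $L=\log(1/\delta)$. Since $S_{a,\tau}\ge-\sqrt\tau$, the event

$$\mathcal B=\{\max_aH(S_{a,\tau})>(1+\zeta)L\}$$

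is well defined. It is empty if $\delta=0$. For $\delta>0$, fix $\theta\in(0,1)$, depending only on ζ, with $\theta^2(1+\zeta)>1$.

Under the original law $P$, the quantiles are independent and uniform. So $S_{a,\tau}$ is a martingale as $a$ decreases, and $\exp\{\theta H(S_{a,\tau})\}$ is a submartingale. Moreover, $H(S_{1,\tau})$ equals τ times the divergence of the empirical cell frequencies from the uniform distribution. Doob's inequality and (R2) give

$$P(\mathcal B)\le(1-\theta)^{-k}e^{-\theta(1+\zeta)L}.$$

Each factor in (14) has conditional mean one under $P$ and is within $C/\sqrt\tau$ of one. Its conditional moment of order $1/(1-\theta)$ is thus at most $1+C/\tau$. Hence $dP'/dP$ and $dQ'/dP$ have moments of this order bounded by $C$. Since $L\ge\omega$, Hölder's inequality gives, for large ω,

$$
\max\{P'(\mathcal B),Q'(\mathcal B)\}\le C\,P(\mathcal B)^\theta\le Ce^{-\theta^2(1+\zeta)L}\le\delta .
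\tag{18}
$$

**Step 5: privacy.** Outside $\mathcal B$, each $S=S_{a,\tau}$ satisfies $S/(1+\zeta)\in\mathcal V(L)$. Definition (2) and the Cauchy–Schwarz inequality give, respectively,

$$
|\langle\chi,S\rangle|\le(1+\zeta)\varepsilon+\Delta(\chi)\|S\|
\qquad\text{and}\qquad
|\langle\chi,S\rangle|\le\mu\|S\| .
$$

Averaging with weights $1-2\zeta$ and $2\zeta$ yields $|\langle\chi,S\rangle|\le(1-\zeta)\varepsilon+\Gamma\|S\|$. By (17) and (16), we have $|\ell|\le(1-\zeta)\varepsilon+C\le\varepsilon$ outside $\mathcal B$ for large ω.

With (18), this proves both inequalities in (1) for $(P',Q')$. The mechanism and the threshold on ω are the same for all pairs in $\mathcal C$, so the whole claim holds.

**Conclusion.** In both cases of Step 2, Lemma A.2 and (15) apply with

$$K=\tfrac18(\Delta+3\zeta+2\zeta\mu)^2+o(1).$$

Choose ζ with $3\zeta+2\zeta\mu\le\eta/2$, and then choose $\omega_0$ large. ∎

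### A.4 Proof of Corollary 4.1

a) Fix $k$ and $\chi\in\mathcal S_k$. By Lemma A.1(ii) and (iii), only $v\in\mathcal S_k$ with $\|v\|^2\le2kL$ matter for $\Delta(\chi)$. On this ball, $\|v\|_\infty/\sqrt\tau\le k\sqrt{2L/\tau}\to0$, so $H(v)=(1+o(1))\|v\|^2/2$ uniformly. Thus $\mathcal S_k\cap\mathcal V(L)$ lies between two balls of radius $(1\pm o(1))\sqrt{2L}$. It follows that $\Delta(\chi)\to(\|\chi\|-\mu_0)_+$. Approximating ψ by χ and using Lemma A.1(i) gives $\Delta\to\mu-\mu_0$. Remark 3.2 yields (4).

b) Fix $\nu\in(0,\mu_0)$. Move the two means of each step toward each other by $(\mu-\nu)/(2\sqrt\tau)$ each. The privacy loss of the resulting mechanism is $\mathcal N(\nu^2/2,\nu^2)$ in either direction. It exceeds ε with probability at most $\exp\{-(\mu_0^2/\nu^2+o(1))L\}$, which is eventually below δ. Each query has divergence $(\mu-\nu)^2/(8\tau)$. The proof of Lemma A.2 uses validity only for this one Gaussian mechanism. Apply it and let $\nu\uparrow\mu_0$.

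c) The log-likelihood ratio of the transcript is $\mathcal N(\pm\mu^2/2,\mu^2)$ on the two databases. Its absolute value exceeds ε with the same probability $\pi=\delta^{(\mu_0/\mu)^2+o(1)}$ on both. Replace the transcript by one fixed transcript whenever this happens. The resulting pair is (ε, 0)-DP and differs from the original with probability π per run. Hence $\mathbb P(N\le j)\le\gamma+j\pi$. Taking $j=1/(4\pi)$ gives $\mathbb EN\ge1/(16\pi)$. ∎

Finally, suppose that (3) holds and $L/\tau\to\infty$, so that $\varepsilon/\sqrt\tau\to\infty$. Every $v\in\mathcal V(L)$ has $\int|v|\le2\sqrt\tau$. For each $M>0$,

$$|\langle\psi,v\rangle|\le2M\sqrt\tau+\|\psi\mathbf 1\{|\psi|>M\}\|\,\|v\| .$$

Thus $\limsup\Delta\le\|\psi\mathbf 1\{|\psi|>M\}\|$ for every $M$, and $\Delta\to0$.

### A.5 Proof of Theorem 4.2

Fix $\nu\in(0,\mu_0)$ with $\mu^2<\frac32\nu^2$, and an integer $B$ with $\nu^2+\mu^2/B<\mu_0^2$. Split the steps into $B$ consecutive blocks whose lengths $\tau_j$ differ by at most one.

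**The private mechanism.** For $j\ge2$, the *leader* of block $j$ is the coordinate whose sum over block $j-1$ is largest in absolute value, with ties broken by index. Block 1 has no leader. In each step, change the mean of the leader $i$ from $\mu y_i/\sqrt\tau$ to

$$\Big(\frac{\mu-\nu}{2}+\nu y_i\Big)\Big/\sqrt\tau ,$$

and leave the other coordinates unchanged. Every query then has divergence at most $(\mu-\nu)^2/(8\tau)$. We show that this mechanism is eventually (ε, δ)-DP.

**Tilting.** Let $y,y'$ differ in coordinate $i$, and let ℓ be the log-likelihood ratio of $y'$ against $y$. The leader depends only on the history. The two kernels of step $t$ therefore differ only in the mean of coordinate $i$, by $\theta_t/\sqrt\tau$. Here $|\theta_t|=\nu$ if $i$ leads and $|\theta_t|=\mu$ otherwise, and $\theta_t$ is constant within each block.

Put $\lambda=\sqrt{2L}/\mu_0$. Completing the square in each step gives

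$$
\mathbb E_{y'}e^{\lambda\ell}=\widetilde{\mathbb E}\exp\Big\{\frac{\lambda(\lambda+1)}{2\tau}\sum_t\theta_t^2\Big\},
\tag{19}
$$

where the tilted law is the law on $y'$ with coordinate $i$ shifted by a further $\lambda\theta_t/\sqrt\tau$ in step $t$.

**The tilted coordinate usually leads.** Condition on the blocks before block $j$. Under the tilted law, the coordinate sums over block $j$, divided by $\sqrt{\tau_j}$, are independent unit-variance normal variables $T_1,\dots,T_m$. Their means satisfy

$$|\widetilde{\mathbb E}T_l|\le\mu\quad(l\ne i),\qquad|\widetilde{\mathbb E}T_i|\ge\lambda\nu\sqrt{\tau_j/\tau}-\mu .$$

Apply the Gaussian tail bound to the variables $T_i\pm T_l$, which have variance two. The conditional probability that $i$ does not lead block $j+1$ is at most

$$
2m\exp\Big\{-(1+o(1))\frac{\lambda^2\nu^2}{4B}\Big\}.
$$

A block that $i$ does not lead multiplies the exponential in (19) by the extra factor

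$$\exp\Big\{(1+o(1))\frac{\lambda^2(\mu^2-\nu^2)}{2B}\Big\}.$$

The product of these two quantities tends to zero, because $\mu^2-\nu^2<\nu^2/2$ and $\log m=o(\lambda^2)$. So for each of the blocks $2,\dots,B$, the extra factor eventually has conditional mean at most two. Conditioning successively, and charging block 1 in full, we get

$$
\mathbb E_{y'}e^{\lambda\ell}\le2^B\exp\Big\{(1+o(1))\,L\,\frac{\nu^2+\mu^2/B}{\mu_0^2}\Big\}.
$$

By (3), $\lambda\varepsilon=(2+o(1))L$. Markov's inequality and the choice of $B$ now give $\mathbb P_{y'}(\ell>\varepsilon)\le e^{-L}=\delta$ eventually, uniformly over ordered pairs of neighbors. The mechanism is therefore (ε, δ)-DP.

Lemma A.2 gives $\mathbb EN\ge8\log(1/\gamma)/(\mu-\nu)^2$. Letting $\nu\uparrow\mu_0$ completes the proof. ∎
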